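# Output-Sensitive Near Neighbor Search via Three-Way Group Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality-sensitive hashing (LSH) finds one near neighbor among $N$ points in time $N^\rho$. Listing all neighbors can cost polynomially more, because the closest points reappear in many tables. We remove this cost in Euclidean and Hamming space. For every $c>1$, we give a Euclidean index that reports all points within distance $r$ of a query in expected time $O(d(N^{\rho+\varepsilon}+K\log^3N))$, where $K$ counts the points within distance $cr$ and

$$\rho=\frac{3c^2-1}{4c^4-3c^2+1}<\frac1{c^2}.$$

Space and construction time are $O(dN^{1+\rho+\varepsilon})$. The exponent is smaller than the one optimal data-independent LSH needs for a single neighbor, and we assume nothing about the data or the stability of the query. The index tests whether a group of points lies mostly outside the query ball, on its boundary, or inside it. Inside groups are split with filters that favor distant points, which cancels the duplication created by earlier hashing. For $c\ge3$, we also obtain additive query time on the entire optimal hashing trade-off curve.

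## 1 Introduction

Many uses of similarity search need the whole neighborhood of a query. Given a dataset $D$ of $N$ points and a query $y$ with $K$ neighbors, we would like to pay once for the search and then only for the output. This means a query time of about $N^\rho+K$.

Standard hashing does not behave this way. To catch a neighbor at the edge of the query ball, it needs about $N^\rho$ tables, and a closer neighbor may appear in polynomially many of them. Even after tuning the tables to $K$, the time is $K(N/K)^\rho$. Ahle, Aumüller and Pagh [1] prove this bound and narrow the gap with multi-probing. They identify $N^\rho+K$ as the best that can be hoped for from LSH.

Group testing is a natural tool here, since one test speaks for many points. Engels, Coleman and Shrivastava [10] use it in FLINNG, an index for $\gamma$-stable queries, whose $K$ neighbors are separated from the other points by a gap. Their Lemma 2 gives time $\tilde O(N^{1/2+\gamma}+KN^{1/2})$. A negative test dismisses a whole group, but a positive group must still be processed, even if nearly all of its neighbors have already been seen.

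**Applications:** Repeated neighbors are common in read de-duplication, near-duplicate detection and similarity joins, where datasets contain large families of very similar items. An index with additive query time also yields a join algorithm with additive total time.

### 1.1 Our Contribution

We give an index with additive query time for every approximation factor $c>1$. Write $C=c^2$ for Euclidean distance and $C=c$ for Hamming distance. When the query and space exponents are equal, their value is

$$\rho(C)=\frac{3C-1}{4C^2-3C+1}=\frac1C-\frac{(C-1)^2}{C(4C^2-3C+1)}.\tag{1}$$

Theorem 1 gives a full time–space trade-off, whose two endpoints match the optimal hashing bounds for finding one neighbor. Theorem 2 matches those bounds at every point of the trade-off when $c\ge3$.

| Task and method | Query exponent | $C=1.25$ | $C=2$ | $C=4$ |
|---|---|---|---|---|
| All neighbors, near-linear space, implicit in [3] | $(2C-1)/C^2$ | 0.960 | 0.750 | 0.438 |
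| One neighbor, optimal LSH [2, 12, 15] | $1/C$ | 0.800 | 0.500 | 0.250 |
| **All neighbors, Theorem 1** | $\rho(C)$ | **0.786** | **0.455** | **0.208** |
| One neighbor, data-dependent hashing [4] | $1/(2C-1)$ | 0.667 | 0.333 | 0.143 |

The main idea is that a single number, which we call the *tilt*, controls the duplication along a path of the index. Ordinary hashing raises the tilt. When a group test finds a group made mostly of close points, we lower the tilt to zero before reading the group.

## 2 Related Work

**Locality-Sensitive Hashing:** The exponent $1/C$ is achieved in [2, 12] and is optimal for data-independent LSH [15]. Data-dependent hashing achieves $1/(2C-1)$ [4]. More generally, it gives query time $N^{\rho_q+o(1)}$ and space $N^{1+\rho_u+o(1)}$ whenever

$$C\sqrt{\rho_q}+(C-1)\sqrt{\rho_u}\ge\sqrt{2C-1}.\tag{2}$$

This is tight in the list-of-points model of hashing [3], although function inversion does better at small space [14]. We borrow three ingredients from [3, 4]: asymmetric Gaussian filters, the recursive removal of dense clusters, and the averaging argument that lets clusters be found around data points.

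**Range Reporting:** The closest earlier work is [1], described above. Duplicates can also be avoided by storing each point only $N^{o(1)}$ times. This is the endpoint $\rho_u=0$ of (2), shown in the first row of the table. We know of no earlier additive bound with exponent $1/C$ for all $c$ and $K$.

**Distance-Sensitive Hashing:** Aumüller, Christiani, Pagh and Silvestri [5] construct hashes whose collision probability increases with distance, and combine them with LSH to search an annulus. They also observe that a collision probability that is flat on the query ball gives output-sensitive reporting. Our repelling filters follow their idea. Applied to the whole dataset, such filters bring back the far points that LSH removed. Our contribution is to apply them only to groups that a test has certified, and to track their effect exactly.

**Group Testing:** Group representatives are used as tests in [13, 16]. As [10] notes, a representative can be close to the query when none of its points are. Our test also uses a representative, but we form the groups so that it predicts the distance to almost every member, for every query.

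## 3 Background

**Formal Problem Statement:** We work in the real RAM model with unit-cost random sampling. The query is independent of the randomness of the index.

**Definition 1 (Near Neighbor Reporting).** Given $D\subset\mathbb R^d$ with $|D|=N$, a radius $r$ and a constant $c>1$, build an index that, given $y$, returns exactly the set $\{x\in D:\|x-y\|\le r\}$ with probability at least $1-1/N$. Query time is measured in terms of $N$ and
$$K=|\{x\in D:\|x-y\|\le cr\}|.$$

A query is *stable* if no point has distance in $(r,cr]$. In that case $K$ is the output size. We scale so that $r=1$, call the points within distance 1 *near*, and put $\alpha=1-1/C$. Hamming distance on $\{0,1\}^d$ is squared Euclidean distance, so it needs no separate treatment.

**Parameters:** The index is specified by nonnegative numbers $p,u,\bar p,\bar u$ such that

$$\frac{(p+\alpha u)^2}{1-\alpha^2}+\bar p^2\ge1,\qquad (1+\alpha)\,\bar p\,\bar u\ge pu.\tag{3}$$

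Put $\rho_q=p^2+\bar p^2$ and $\rho_u=u^2+\bar u^2$. After an arbitrarily small increase that preserves (3), we may assume that all four numbers are positive.

Given $\varepsilon\in(0,1)$, we choose constants $\Delta$, $\delta$ (small), $k$ (large) and $\zeta$ (small), in that order, and take $N$ large. We set

$$\eta=\frac{\delta^2}{2\Delta^2},\qquad \omega=\frac1{\ln N},\qquad J=\left\lceil\frac{\ln N}k\right\rceil,\qquad H=3J+1.$$

Constants in $O_0(\cdot)$ depend only on $c,p,u,\bar p,\bar u,\Delta$. Those in $O_\delta(\cdot)$ may also depend on $\delta$, and those in $O(\cdot)$ on all chosen constants. In an exponent, $O(\varepsilon)$ hides a factor that depends only on $p,u,\bar p,\bar u$.

### 3.1 Coarse Partition and Lifting

We first reduce to bounded diameter without copying points. The following lemma combines LSH with region growing, as in [6, 11].

**Lemma 1.** For some constant $\Delta_0=\Delta_0(\varepsilon)$, in time $\tilde O(dN^{1+2\varepsilon})$ we can partition $D$ into parts of diameter at most $\Delta_0$ and build a table with the following property. Given $y$, it lists $\tilde O(N^{2\varepsilon})$ distinct parts in time $\tilde O(dN^{2\varepsilon})$. With probability at least $1-N^{-3}$, these parts contain all near points.

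Fix one point in each part as its center. The query ignores a part whose center is farther than $\Delta_0+1$. Put $\Delta=2\Delta_0+2$.

Next, append a zero coordinate to each data point and replace the query by its *lifts*
$$(y,\sqrt{i\omega}),\qquad i=0,\dots,\lceil1/\omega\rceil.$$
When one lift is under discussion, we also call it $y$ and write $\ell(x)=\|x-y\|^2$. A point is a *target* of the lift if $1\le\ell(x)\le1+\omega$.

Every near point is a target of some lift. For each lift, at most $K$ points have $\ell(x)\le C$, and the convex hull of each searched part lies within distance $\Delta$.

### 3.2 Three-Way Group Tests

A *cell* consists of a point set $M$, a center $o$, and two multiples $s,t$ of $\omega$. Every $x\in M$ has $\|x-o\|^2\in(s-\omega,s]$. A query enters the cell only if $\|y-o\|^2\in(t-\omega,t]$.

The *test value* is $R=s+t$. Up to $2\omega$, it equals $\ell(x)$ when $x-o$ is orthogonal to $y-o$. The outcome of the test is

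- **outside** if $R>C-3\delta$,
- **boundary** if $1+3\delta\le R\le C-3\delta$,
- **inside** if $R<1+3\delta$.

We require $1+6\delta\le C$. The index prepares a cell for every value of $t$, so the query performs the test by measuring its distance to $o$.

### 3.3 Attracting and Repelling Filters

For a cell with $R\ge1/2$, define

$$W=\frac{R+2\delta}2,\qquad S=s+\delta,\qquad T=\frac{W^2}S,\qquad \beta_0=\frac{R-1}{2W}.$$

The AM–GM inequality gives $T\ge t+\delta$. An *attracting* step uses $(P,U)=(p,u)$, and a *repelling* step uses $(P,U)=(\bar p,-\bar u)$. In either case, let

$$a=\frac{U+\beta_0P}{\sqrt{1-\beta_0^2}},\qquad b=\frac{P+\beta_0U}{\sqrt{1-\beta_0^2}},$$

$$E(\beta)=\frac{a^2+b^2-2\beta ab}{1-\beta^2},\qquad F(\beta)=kE(\beta)+\tfrac12\ln(1-\beta^2).$$

The step draws a Poisson number of filters, with mean $\nu=2\pi We^{F(\beta_0)}/\delta$. Each filter is an independent standard Gaussian vector $g$. Let $\varphi_v$ be the centered normal density of variance $v$. Given $g$, a data point and a query pass the filter independently, with probabilities

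$$\sqrt\delta\,\varphi_{S-\|x-o\|^2}\big(b\sqrt{2kS}-\langle g,x-o\rangle\big)\quad\text{and}\quad\sqrt\delta\,\varphi_{T-\|y-o\|^2}\big(a\sqrt{2kT}-\langle g,y-o\rangle\big).\tag{4}$$

Both variances are at least $\delta$, so both expressions are less than 1. The *tilt* of the step is

$$\lambda=\frac{2kPU+\beta_0}{(1+\beta_0)(1+2\delta)}.\tag{5}$$

## 4 Algorithm

Each cell also records the number $j$ of attracting steps above it and the sum $\Lambda$ of the tilts above it.

**Algorithm 1: Index Construction**

Build $\Theta(\log^2N)$ independent forests. For each forest, call Recenter$(M,o,0,0)$ on every part $M$ with its center $o$.

*Recenter$(M,o,j,\Lambda)$.* Let $M_s=\{x\in M:s-\omega<\|x-o\|^2\le s\}$. For all multiples $s,t$ of $\omega$ in $[0,\Delta^2+\omega]$ with $M_s\neq\emptyset$, create Cell$(M_s,o,s,t,j,\Lambda)$.

*Cell$(M,o,s,t,j,\Lambda)$.*

1. Set $G=M$. The *cap* of $z\in G$ is $Z=\{x\in G:\langle x-o,z-o\rangle\ge\eta\}$. While some cap has $|Z|>\zeta|G|$, remove it from $G$ and call Recenter$(Z,\ o+\eta(z-o)/\Delta^2,\ j,\ \Lambda)$.
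2. The remaining set $G$ is the *group* of the cell. Apply the first rule that fits.
   - If $G$ is empty or $R<1/2$, drop $G$.
   - If $j=J$, or the test is boundary, or the test is inside and $\Lambda\le0$, store $G$ as a list.
   - If the test is outside, take an attracting step. For each filter passed by a nonempty set $G'\subseteq G$, create Cell$(G',o,s,t,j+1,\Lambda+\lambda)$.
   - Otherwise take a repelling step, and likewise create Cell$(G',o,s,t,j,\Lambda+\lambda)$.

**Algorithm 2: Index Query**

For each forest and each lift $y$, start at the parts selected in Section 3.1.

1. At a call to Recenter, enter the cells whose value of $t$ matches $\|y-o\|^2$.
2. In a cell, follow all of its calls to Recenter. Also enter the child of each filter that $y$ passes.
3. If the group is stored as a list, scan it and collect the points within distance 1 of the original query.

Return the distinct points collected. We call the traversal of one forest by one lift a *run*.

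**Intuition:** Each step is normalized so that a target shares about one filter with the query. A point at squared distance $\ell$ then shares at most about $e^{\lambda(1-\ell)}$ filters. Along a path, these factors multiply to $e^{\Lambda(1-\ell)}$.

A boundary group can be scanned at once, since most of its points have $1\le\ell\le C$ and are not duplicated. An inside group may be heavily duplicated, but we cannot skip it, because it may hide a target. Repelling steps keep the targets and thin out the copies of closer points until $\Lambda$ returns to zero.

## 5 Theory

*Proof Sketch:* We first show that the test describes almost every point of its group, and compute the effect of one filter step. We then bound the number of repelling steps by the number of attracting steps. A branching process bounds the chance of missing a target, and three weight arguments bound the cost. Full proofs are in the supplementary materials.

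### 5.1 Accuracy of the Tests and Filters

Fix a cell and a lift $y$ that enters it. Call $x\in G$ *typical* if $|\langle x-o,y-o\rangle|\le\delta$.

**Lemma 2.** At most $(2\Delta^2\zeta/\eta)|G|$ points of $G$ are atypical, and every typical point has $|\ell(x)-R|\le3\delta$. Each cell removes $O(\log N)$ caps, and each path of a forest has $O(1)$ calls to Recenter.

We take $\zeta$ small enough that at least half of every group is typical. Define
$$\Gamma=\frac{(p+\alpha u)^2}{1-\alpha^2}-p^2.$$
Then $\Gamma>0$, and (3) gives $1-\Gamma\le\rho_q$.

**Lemma 3.** In a filter step, $\nu=O(1)$. The number of filters passed by both $x$ and $y$ is Poisson, with a mean that we denote by $m(x)$. Moreover:

(a) In expectation, $y$ passes at most $Ae^{kP^2}$ filters and $x$ passes at most $Ae^{kU^2}$, where $1\le A=O_\delta(1)$.

(b) Every $x\in G$ has $m(x)\le e^{\lambda(1-\ell(x))+O(\omega)}$. Every target has $m(x)\ge e^{-O(\omega)}$.

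(c) The sum $\sum_{x\in G}m(x)$ is at most $e^{(\varepsilon-\Gamma)k}|G|$ in an attracting step and at most $e^{\varepsilon k}|G|$ in a repelling step.

### 5.2 Bounding the Cost of a Run

**Lemma 4.** Every path has at most $J$ attracting steps and at most $(1+\varepsilon)J+1$ repelling steps, hence at most $H$ filter steps. Every cell has $\Lambda\ge-O(1)$.

**Lemma 5.** A run scans a given target in a searched part with probability $\Omega(1/\log N)$.

The next lemma is the reason that the query time is additive.

**Lemma 6.** The lists with $j<J$ scanned by a run have expected total size $O(K)$.

**Lemma 7.** The lists with $j=J$ scanned by a run have expected total size $O(N^{\rho_q+3\varepsilon})$. In expectation, a run enters $N^{\rho_q+O(\varepsilon)}$ cells, and a data point belongs to $N^{\rho_u+O(\varepsilon)}$ cells of a forest.

### 5.3 Query Time Analysis

**Theorem 1 (Main Theorem).** Fix $c>1$, $\varepsilon>0$ and parameters satisfying (3). Near neighbor reporting in Euclidean or Hamming space can be solved with expected space and construction time $O(dN^{1+\rho_u+\varepsilon})$ and expected query time

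$$O\big(d\,(N^{\rho_q+\varepsilon}+K\log^3N)\big).$$

The failure probability is at most $N^{-2}$. In particular, we may take $\rho_q=\rho_u=\rho(C)<1/C$.

For the last statement, choose
$$p^2=u^2=\frac{1-\alpha^2}{2+\alpha+\alpha^2},\qquad \bar p^2=\bar u^2=\frac{1-\alpha}{2+\alpha+\alpha^2}.$$
Both parts of (3) hold with equality. Both exponents equal $(1-\alpha)(2+\alpha)/(2+\alpha+\alpha^2)$, which is (1). Taking only $p$ or only $u$ nonzero gives the two endpoints of (2).

Querying every data point gives a join algorithm.

**Corollary 1.** With probability at least $1-1/N$, all pairs of $D$ within distance $r$ can be listed in expected time $O(d(N^{1+\rho(C)+\varepsilon}+K_{\rm pairs}\log^3N))$, where $K_{\rm pairs}$ counts the pairs within distance $cr$.

We can also work in the setting of [10], where points are accessed only through hashes. There, a $\gamma$-stable query whose $K$th neighbor has similarity $s_1$ satisfies the following hypothesis with $s_2=s_1^{1+1/\gamma}$. No bound on $\gamma$ is needed.

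**Corollary 2.** Suppose that an LSH family has collision probability $\mathrm{sim}(x,y)$. Fix $1>s_1>s_2\ge0$ and put $C=(1-s_2)/(1-s_1)$. There is an index of expected size $O(N^{1+\rho(C)+\varepsilon})$ that does not store the original points and has the following guarantee. If $K$ points have similarity at least $s_1$ to the query and all others have similarity at most $s_2$, it returns exactly those $K$ points with probability at least $1-1/N$. A query uses $O(\log N)$ hash evaluations and expected time $O(N^{\rho(C)+\varepsilon}+K\log^4N)$.

For large $c$, the triangle inequality can replace the repelling steps.

**Theorem 2.** If $c\ge3$, the space and query bounds of Theorem 1 hold for every pair $\rho_q,\rho_u\ge0$ satisfying (2), with polynomial construction time and failure probability at most $1/N$.

## 6 Discussion

A binary group test says whether a group is worth examining. For reporting, it also matters whether a positive group has probably been seen before. The third test outcome and the tilt supply this information without comparing the group to anything already reported.

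**Limitations:** For $c<3$, we do not reach the single-neighbor exponent $1/(2C-1)$. Our exponent is within a factor $3/2$ of it, and we do not know whether reporting is strictly harder. Corollary 2 passes through Hamming space, so its exponent can exceed $\log s_1/\log s_2$ when the similarities are not close to 1. For unstable queries, $K$ includes points between distances $r$ and $cr$ that are not output. Finally, the constants grow quickly as $\varepsilon$ decreases, and we have not implemented the index.

# Supplementary Materials

## A Proofs

### A.1 Coarse Partition

**Proof of Lemma 1.** In the Gaussian LSH family of [9], the collision probability is a positive decreasing function of distance that tends to zero. Hence for some constant $\Delta_1$, its exponent for distances $1$ and $\Delta_1$ is at most $\varepsilon/7$.

Concatenate hashes until points farther apart than $\Delta_1$ collide with probability at most $N^{-7}$. Near points then collide with $y$ with probability $\Omega(N^{-\varepsilon})$. Use $O(N^\varepsilon\log N)$ tables. With probability at least $1-N^{-3}$, all buckets have diameter at most $\Delta_1$ and every near point shares a bucket with $y$. Delete any bucket containing a point farther than $\Delta_1$ from its first point. Call two data points adjacent if they share a remaining bucket. Adjacent points are within distance $2\Delta_1$.

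We form parts in rounds. At the start of a round, all unassigned points are active. Grow a breadth-first ball around an active point, using only active points. Stop when the next layer would multiply its size by at most $N^\varepsilon$, which happens within $1/\varepsilon$ layers. Make the ball a part, and deactivate both the ball and the next layer. Repeat until no point is active.

Each part has diameter at most $\Delta_0=4\Delta_1/\varepsilon$. A round assigns at least an $N^{-\varepsilon}$ fraction of the unassigned points, so there are $O(N^\varepsilon\log N)$ rounds. Each round scans each bucket at most once. Parts from the same round are not adjacent, so a bucket meets at most one part per round. Store with each bucket the parts that it meets. The query takes the union of these lists over its buckets. ∎

### A.2 Accuracy of the Tests and Filters

Every center lies in the convex hull of its part. Thus $\|x-o\|\le\Delta$ and $\|y-o\|\le\Delta$ throughout, and $R=O_0(1)$. By the definition of a cell,

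$$2\langle x-o,y-o\rangle=R-\ell(x)-e_x,\qquad 0\le e_x<2\omega.\tag{6}$$

**Proof of Lemma 2.** Let $Y$ be the set of $x\in G$ with $\langle x-o,y-o\rangle>\delta$, and suppose that it is nonempty. The mean of $x-o$ over $Y$ has norm greater than $\delta/\Delta$. Therefore the average of $\langle x-o,z-o\rangle$ over $x,z\in Y$ exceeds $\delta^2/\Delta^2=2\eta$.

Choose $z\in Y$ for which the average over $x$ exceeds $2\eta$. Each term is at most $\Delta^2$, so at least $\eta|Y|/\Delta^2$ terms are at least $\eta$. These points lie in the cap of $z$, which has at most $\zeta|G|$ points. Hence $|Y|\le\Delta^2\zeta|G|/\eta$. The same argument applies with $o-y$ in place of $y-o$. For a typical point, (6) gives $|\ell(x)-R|\le2\delta+2\omega\le3\delta$.

Each cap removes a $\zeta$ fraction of the remaining points, so there are $O(\log N)$ caps. If $x$ lies in the cap of $z$ and $o'=o+\eta(z-o)/\Delta^2$, then

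$$\|x-o'\|^2\le\|x-o\|^2-\frac{2\eta^2}{\Delta^2}+\frac{\eta^2}{\Delta^2}.$$

Filter steps do not change the center. A path therefore has at most $\Delta^4/\eta^2$ calls to Recenter below its root. ∎

**Proof of Lemma 3.** Put $\beta=\langle x-o,y-o\rangle/W$. Since $2\sqrt{st}\le R$ and $|R-1|\le R$, both $\beta$ and $\beta_0$ lie in
$$I=\left[-\frac R{R+2\delta},\ \frac R{R+2\delta}\right].$$
On $I$ we have $1/(1-\beta^2)=O_\delta(1)$. In particular, $\nu$ and $|\lambda|$ are bounded by constants that do not depend on $\zeta$.

Add independent centered normal variables to $\langle g,x-o\rangle$ and $\langle g,y-o\rangle$ to bring their variances up to $S$ and $T$. The resulting pair is bivariate normal with correlation $\beta$. The probabilities in (4) are $\sqrt\delta$ times its conditional densities given $g$. Averaging over $g$, a filter is passed by $x$, by $y$, and by both with probabilities

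$$\sqrt{\frac\delta{2\pi S}}\,e^{-kb^2},\qquad\sqrt{\frac\delta{2\pi T}}\,e^{-ka^2},\qquad\frac\delta{2\pi W}\,e^{-F(\beta)}.$$

By Poisson thinning, the number of shared filters is Poisson with mean

$$m(x)=e^{F(\beta_0)-F(\beta)}.\tag{7}$$

We have $a-\beta_0b=U\sqrt{1-\beta_0^2}$ and $b-\beta_0a=P\sqrt{1-\beta_0^2}$. Also,
$$E(\beta)=a^2+\frac{(b-\beta a)^2}{1-\beta^2},\qquad E'(\beta)=-\frac{2(a-\beta b)(b-\beta a)}{(1-\beta^2)^2}.$$
Together with the symmetry of $E$ in $a$ and $b$, these give

$$E(\beta_0)=a^2+P^2=b^2+U^2,\qquad F'(\beta_0)=-\frac{2kPU+\beta_0}{1-\beta_0^2}.\tag{8}$$

**Part (a):** Multiply the two marginal probabilities by $\nu$ and use (8). The results are at most $\sqrt{2\pi S/\delta}\,e^{kP^2}$ for $y$ and $\sqrt{2\pi T/\delta}\,e^{kU^2}$ for $x$. Both $S$ and $T$ are $O_\delta(1)$.

**Part (b):** From
$$E(\beta)=\frac{(a+b)^2}{2(1+\beta)}+\frac{(a-b)^2}{2(1-\beta)},$$
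we get $E''\ge(a^2+b^2)/4$. Since $P^2+U^2=O_\delta(a^2+b^2)$, this is bounded below by a positive constant independent of $k$. The second derivative of $\ln(1-\beta^2)$ is $O_\delta(1)$ on $I$. So for large $k$, the function $F$ is convex on $I$, and

$$\ln m(x)\le-F'(\beta_0)(\beta-\beta_0).\tag{9}$$

Equation (6) gives $2W(\beta-\beta_0)=1-\ell(x)-e_x$. Since $2W(1-\beta_0)=1+2\delta$, equations (5) and (8) give $-F'(\beta_0)=2W\lambda$. Substituting into (9) proves the upper bound. For a target, $\beta-\beta_0=O(\omega)$. The lower bound follows from (7), because $F'=O(1)$ on $I$.

**Part (c):** A typical point has $|\beta|\le\delta/W\le4\delta$.

In an attracting step, $\beta_0\ge\alpha-O_0(\delta)$ and $1/(1-\beta_0)=O_0(1)$. Thus $a,b=O_0(1)$, and $E(\beta)\ge a^2+b^2-O_0(\delta)$ for a typical point. The function $(p+vu)^2/(1-v^2)$ increases for $v\in[0,1)$, so $b^2-p^2\ge\Gamma-O_0(\delta)$. By (7) and (8),
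$$\ln m(x)\le-k\Gamma+O_0(k\delta)+1.$$

In a repelling step, $\beta_0\le3\delta$, and $F'(\beta_0)>0$ for large $k$. If $\beta_0\le-4\delta$, then (9) gives $m(x)\le1$ for a typical point. Otherwise $|\beta_0|\le4\delta$, and (9) gives $\ln m(x)\le O_0(k\delta)$.

Choose $\delta$ small and then $k$ large, so that typical points contribute at most half of the claimed bound in both cases. An atypical point has $m(x)\le\nu$. By Lemma 2, we can then choose $\zeta$ so that atypical points contribute at most a quarter of the bound. ∎

### A.3 Bounding the Cost of a Run

Below, $h\le H$ denotes the number of filter steps above a cell.

**Proof of Lemma 4.** The bound on attracting steps is enforced by Algorithm 1. By (5) and the ranges of $\beta_0$ found above, an attracting step has
$$0<\lambda\le\frac{2kpu}{1+\alpha}\big(1+O_0(\delta+1/k)\big),$$
and a repelling step has
$$-\lambda\ge2k\bar p\bar u\big(1-O_0(\delta+1/k)\big).$$
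By (3), the first bound is at most $1+\varepsilon$ times the second for suitable $\delta$ and $k$. Just before the last repelling step of a path, $\Lambda$ is positive. Hence at most $(1+\varepsilon)J$ repelling steps precede it.

The value $\Lambda$ decreases only when it is positive, and then by $O(1)$. Thus $\Lambda\ge-O(1)$. ∎

**Proof of Lemma 5.** We use a critical branching process, as in [8]. Let $x$ be a target. At each call to Recenter that contains $x$ and is reached by $y$, exactly one new cell contains $x$ and is entered by $y$. A group containing $x$ in such a cell is never dropped, because
$$1\le\ell(x)\le2\|x-o\|^2+2\|y-o\|^2\le2R.$$

At a filter step, the number of shared children is Poisson with mean at least $\mu=e^{-O(\omega)}\le1$. These children are built and searched independently. Define $q_0=1$ and $q_{i+1}=1-e^{-\mu q_i}$. By induction, $x$ is scanned with probability at least $q_i$ starting from any shared cell with $h=H-i$.

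Since $1-e^{-v}\ge v/(1+v)$, we have $1/q_{i+1}\le1+1/(\mu q_i)$. As $\omega H=O(1)$, it follows that
$$1/q_H\le(H+1)\mu^{-H}=O(\log N).\qquad∎$$

**Proof of Lemma 6.** Fix $x$ with $\ell(x)\le C$, and let $A_1$ be the constant in the upper bound of Lemma 3(b). Give each cell that contains $x$ and is entered by $y$ the weight
$$\exp\big(\Lambda(\ell(x)-1)-A_1\omega h\big).$$
The initial total weight is at most 1. If $x$ is removed in a cap, its weight passes unchanged to a single child. If $x$ takes part in a filter step, Lemma 3(b) shows that the expected total weight of the shared children is at most that of the parent. The depth is bounded, so the scanned lists containing $x$ have expected total weight at most 1.

Now consider a typical point $x$ of a scanned list with $j<J$. There are two cases.

- The test is boundary. Then $1\le\ell(x)\le C$ by Lemma 2, and $\Lambda\ge-O(1)$ by Lemma 4.
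- The test is inside and $\Lambda\le0$. Then $\ell(x)\le1+6\delta\le C$ and $|\Lambda|=O(1)$.

In both cases $\ell(x)\le C$ and $\Lambda(\ell(x)-1)\ge-O(1)$. Since $\omega h=O(1)$, this occurrence of $x$ has weight $\Omega(1)$.

So at most $K$ points can occur as typical points of these lists, and each does so $O(1)$ times in expectation. At least half of each list is typical, which proves the lemma. ∎

**Proof of Lemma 7.**

**Lists with $j=J$:** Give every point of an entered cell the weight $e^{k(\Gamma j-\varepsilon h)}$. The initial total is at most $N$. Recentering preserves the total, and by Lemma 3(c) a filter step does not increase it in expectation. The scanned lists with $j=J$ therefore have expected total size at most
$$Ne^{-k\Gamma J+\varepsilon kH}=O(N^{1-\Gamma+3\varepsilon})=O(N^{\rho_q+3\varepsilon}).$$

**Number of cells:** By Lemma 2, a cell has at most $B=O(\log^3N)$ children created through Recenter. Consider a cell below $j$ attracting steps, $\bar j$ repelling steps and $i$ non-root calls to Recenter, so that $h=j+\bar j$. Give it the weight
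$$e^{-k(p^2j+\bar p^2\bar j)}\,A^{-h}\,(BH)^{-i}\,(1+1/H)^{-(h+i)}.$$

By Lemma 3(a), the filter children entered by $y$ have expected weight at most $1/(1+1/H)$ times that of their parent. The other children have at most $(1/H)/(1+1/H)$ times that weight. Hence the expected weight entered at each depth is at most the number of entered root cells, which is $\tilde O(N^{2\varepsilon})$.

We have $i=O(1)$ by Lemma 2, and $A^H=O(N^\varepsilon)$ for large $k$. By Lemma 4, every weight is therefore at least $N^{-\rho_q-O(\varepsilon)}$. Summing over the $O(\log N)$ depths bounds the number of entered cells. The same argument with $u,\bar u$ in place of $p,\bar p$ bounds the number of cells containing a given point. ∎

### A.4 Query Time Analysis

**Proof of Theorem 1.** Only near points are returned. Each near point is a target of some lift. By Lemmas 1 and 5, a sufficiently large multiple of $\log^2N$ forests finds all of them with probability at least $1-N^{-2}$.

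There are $O(\log^3N)$ runs. Apart from scanning, an entered cell costs $\tilde O(d)$ expected time. Lemmas 6 and 7 give expected query time $O(d(N^{\rho_q+O(\varepsilon)}+K\log^3N))$. Every cell is nonempty, so Lemma 7 also gives expected space $dN^{1+\rho_u+O(\varepsilon)}$.

For fast construction, we find caps by sampling. Estimate all cap sizes to within $\zeta|G|/4$ using $O(\log N)$ random points of $G$. Count the cap with the largest estimate exactly. Remove it if it has more than $\zeta|G|/2$ points, and otherwise stop. A cell still removes $O(\log N)$ caps, and it takes $\tilde O(d|M|)$ expected time.

The only possible error is stopping while some cap exceeds $\zeta|G|$. By Hoeffding's inequality, we can make its conditional probability at most $N^{-2}$ in each cell. This error affects only the count of typical points. It adds $O(N^{-2}|M|)$ to the expected sum in Lemma 3(c), which the unused quarter of that bound absorbs in the proof of Lemma 7. It adds at most $1/N$ per entered cell to the expectation in Lemma 6. All bounds therefore remain valid, and rescaling $\varepsilon$ completes the proof. ∎

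**Proof of Corollary 2.** Following [7], apply a pairwise independent random bit function to each of $O(\log N)$ independent hash values. Two points differ in each bit with probability $(1-\mathrm{sim}(x,y))/2$.

With probability at least $1-N^{-2}$, all $N$ normalized Hamming distances to the query are within any prescribed constant of their means. The embedded query is then stable, with exactly the desired $K$ neighbors and a factor arbitrarily close to $C$. Apply Theorem 1 with $d=O(\log N)$ and use the continuity of $\rho$. A failed embedding costs $\tilde O(N)$ expected time, so it contributes $o(1)$ to the expectation. ∎

**Proof of Theorem 2.** Put $p=\sqrt{\rho_q}$ and $u=\sqrt{\rho_u}$, increased slightly if either is zero. Inequality (2) gives $1-\Gamma\le\rho_q$. Modify Algorithm 1 to store a list wherever it would take a repelling step. Then $\Lambda\ge0$ everywhere, and Lemmas 5 and 7 hold with the same proofs.

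Let $K_1$ be the number of near points. In the proof of Lemma 6, a point with $1\le\ell(x)\le C$ still occurs $O(1)$ times in expectation. A point with $\ell(x)<1$ is near, and each of the two cell counts in Lemma 7 bounds its occurrences. So for some $Q=N^{\rho_q+O(\varepsilon)}$ and $L=N^{\rho_u+O(\varepsilon)}$, the modified index has expected query time

$$O\big(d\,(Q+K\log^3N+K_1\min(Q,L))\big).\tag{10}$$

**Construction:** For $i=0,\dots,\lceil\log_2N\rceil$, draw independent samples $D_i$ that contain each point with probability $2^{-i}$. Build the modified index on each, with the same parameter $N$. For $z\in D_i$, store the list of all points of $D$ within distance $2r$ of $z$, provided that it has at most $2^iL$ entries. These lists have expected total size $O(NL\log N)$.

**Query:** Search the samples in decreasing order of $i$ until a near point $z\in D_i$ is found. If none is found, return the empty set. If the list of $z$ is stored, scan it. It contains every near point and lies within distance $3r\le cr$ of $y$, so this costs $O(dK)$. If the list is not stored, search the index on $D_0=D$.

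**Cost of the samples:** The probability that any of the indices fails is $O(N^{-2}\log N)$, and failures contribute $O(dQ)$ to the expected time. Otherwise, a sample $D_i$ below the top one is searched only if $D_{i+1}$ has no near point. The expected number of near points in the searched samples is thus at most
$$1+\sum_iK_12^{-i}e^{-K_12^{-i-1}}=O(1).$$
The samples together contain $O(K)$ points within distance $cr$ in expectation. By (10), searching them costs $O(d(Q+K\log^3N))$.

**Cost of the final search:** If the list of $z$ is missing, then $2^i<K/L$. Let $i^*$ be the least index with $2^{i^*}\ge K/L$. Then $2^{i^*}<2K/L$, and $D_{i^*}$ had no near point. This has probability at most $e^{-K_1L/(2K)}$. The last term of (10) therefore contributes
$$O\big(dK_1L\,e^{-K_1L/(2K)}\big)=O(dK)$$
in expectation. Rescaling $\varepsilon$ completes the proof. ∎
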